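\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\BP}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weakly}{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short convergence proof for the variable metric
forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several primal-dual methods used in image recovery owe their
convergence to a theorem of Combettes, Condat, Pesquet, and V\~u on
the forward-backward algorithm with variable metrics, relaxations,
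and errors. We prove this theorem, in full generality, from two
inequalities, each obtained by completing a square. The first one
yields both the descent property and the fact that weak cluster
points are solutions. The second one controls the change of metric.
The only result borrowed from monotone operator theory is Minty's
theorem, which is already needed to define the iterates.
\end{abstract}

\section{Introduction}

A large number of convex optimization problems, together with their
duals, can be written in a Hilbert space $\HH$ as
\begin{equation}
\label{e:prob}
\text{find}\;\;x\in\HH\;\;\text{such that}\;\;0\in Ax+Bx,
\end{equation}
where $A$ is maximally monotone and $B$ is cocoercive. Combettes,
Condat, Pesquet, and V\~u \cite{CCPV} obtained two families of
primal-dual methods by solving \eqref{e:prob} with a
forward-backward iteration whose metric changes at each step. Their
analysis rests on one convergence result \cite[Theorem~3.1]{CCPV},
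which they state without proof as an extension of
\cite[Theorem~4.1]{CV14}. A proof has to deal with three
difficulties. First, the distance to a solution need not decrease,
because of the errors and because the metrics are monotone only up to
summable factors. Second, the iterated operator is not fixed, so the
demiclosedness principle does not directly identify the weak cluster
points. Third, Opial's argument for the uniqueness of the cluster
point involves a scalar product which now depends on the iteration.

The existing proofs use separate tools for these difficulties.
Combettes and V\~u \cite{CV14} establish the summability of two
series of residuals, use the weak-strong closedness of the graphs of
$B$ and of $A$, and conclude with their theory of variable metric
quasi-Fej\'er sequences \cite{CV13}. Glaudin \cite{Gla} and Cui,
Tang, and Zhu \cite{CTZ} combine the same theory with the calculus of
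averaged operators. These three papers express cocoercivity in the
original norm, but their arguments adapt to the hypothesis of
\cite{CCPV}. B\`ui and Combettes \cite{BuiC} recover the unrelaxed
error-free iteration from a theorem on Bregman distances. For a fixed
metric, Svaiter \cite{Sva} gives an analysis based on enlargements of
the maximally monotone operator $A+B$; his basic estimate is the
closest to ours.

We keep the classical outline of Browder \cite{Bro} and Opial
\cite{Opi}, but dispense with the tools just listed, thanks to three
observations. The algorithm depends on the step size and the metric
only through their product, so the summable factors can be scaled
away. The inequality which gives descent also identifies a cluster
point, if it is tested against one forward-backward step taken from
that point in a fixed metric. Finally, one expansion of a square
shows both that the norms decrease and that the operators defining
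them converge pointwise.

Section~\ref{sec:2} lists the facts that we take for granted. The
theorem is stated and proved in Section~\ref{sec:3}, which ends with
a comparison with the earlier proofs. Section~\ref{sec:4} shows that
the same argument covers a wider range of parameters.

\section{Notation and background}
\label{sec:2}

Our notation follows \cite{CCPV}. The space $\HH$ is a real Hilbert
space with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$,
and $\weakly$ and $\to$ stand for weak and strong convergence. For
bounded self-adjoint operators, $V\succcurlyeq U$ means that
$\scal{Vx}{x}\geq\scal{Ux}{x}$ for every $x\in\HH$. Given
$\alpha\in\RPP$, $\BP_\alpha(\HH)$ is the set of bounded self-adjoint
operators $V\succcurlyeq\alpha\Id$. Such an operator is invertible,
and it defines the scalar product $\scal{x}{y}_V=\scal{Vx}{y}$, with
norm $\|\cdot\|_V$. If $\mu\in\RPP$ and $\|V\|\leq\mu$, then
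\begin{equation}
\label{e:equiv}
\|V^{-1}\|\leq\alpha^{-1}\quad\text{and}\quad(\forall x\in\HH)\quad
\mu^{-1}\|x\|^2\leq\|x\|_{V^{-1}}^2\leq\alpha^{-1}\|x\|^2.
\end{equation}

An operator $A\colon\HH\to2^\HH$ is monotone if
$\scal{x-y}{u-v}\geq0$ whenever $u\in Ax$ and $v\in Ay$, and
maximally monotone if, in addition, it has no proper monotone
extension. We write $\zer A=\{x\in\HH\mid0\in Ax\}$ and
$J_A=(\Id+A)^{-1}$. Given $\beta\in\RPP$, we call $B\colon\HH\to\HH$
$\beta$-cocoercive if $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all
$x$ and $y$. By the change of variable $x\mapsto V^{1/2}x$, the
operator $V^{1/2}BV^{1/2}$ is $\beta$-cocoercive if and only if
\begin{equation}
\label{e:coco}
(\forall x\in\HH)(\forall y\in\HH)\quad
\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|_V^2.
\end{equation}

By Minty's theorem, the resolvent of a maximally monotone operator
$A$ is single-valued, defined everywhere, and nonexpansive
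\cite[Corollary~23.8]{BC}. Let $\gamma\in\RPP$ and
$V\in\BP_\alpha(\HH)$. Since $\gamma V$ is a bijection and
$\scal{x}{\gamma Vu}_{V^{-1}}=\gamma\scal{x}{u}$, the operator
$\gamma VA$ is maximally monotone for $\scal{\cdot}{\cdot}_{V^{-1}}$.
Hence
\begin{equation}
\label{e:minty}
J_{\gamma VA}\colon\HH\to\HH\;\;\text{is nonexpansive for}\;\;
\|\cdot\|_{V^{-1}}.
\end{equation}

We also use two basic properties of weak convergence
\cite[Lemmas~2.38 and~2.41]{BC}. A bounded sequence with at most one
weak cluster point converges weakly; here and below, cluster points
are limits of subsequences. If $x_n\weakly x$ and $u_n\to u$, then
$\scal{x_n}{u_n}\to\scal{x}{u}$.

\section{A direct analysis of the forward-backward algorithm}
\label{sec:3}

\subsection{Formulation}

The result to be proved is \cite[Theorem~3.1]{CCPV}.

\begin{theorem}
\label{t:1}
Let $A\colon\HH\to2^\HH$ be maximally monotone and let
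$B\colon\HH\to\HH$ be cocoercive, with
$Z=\zer(A+B)\neq\varnothing$. Let $\alpha$ and $\beta$ be in $\RPP$,
and suppose that the following hold.
\begin{enumerate}
\item[\rm(i)]
$(V_n)_{n\in\NN}$ lies in $\BP_\alpha(\HH)$,
$\sup_{n\in\NN}\|V_n\|<+\infty$, and there is a summable sequence
$(\eta_n)_{n\in\NN}$ in $\left[0,+\infty\right[$ such that
$(\forall n\in\NN)$ $(1+\eta_n)V_{n+1}\succcurlyeq V_n$.
\item[\rm(ii)]
For every $n\in\NN$, $V_n^{1/2}BV_n^{1/2}$ is $\beta$-cocoercive.
\item[\rm(iii)]
$0<\inf_{n\in\NN}\lambda_n\leq\sup_{n\in\NN}\lambda_n\leq1$ and
$0<\inf_{n\in\NN}\gamma_n\leq\sup_{n\in\NN}\gamma_n<2\beta$.
\item[\rm(iv)]
$(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ lie in $\HH$ and
$\sum_{n\in\NN}(\|a_n\|+\|b_n\|)<+\infty$.
\end{enumerate}
Starting from any $x_0\in\HH$, iterate
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nV_n(Bx_n+b_n)\\[1mm]
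x_{n+1}=x_n+\lambda_n\big(J_{\gamma_nV_nA}\,y_n+a_n-x_n\big).
\end{array}
\right.
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a point in $Z$.
\end{theorem}

\subsection{A first inequality}

The following lemma compares two forward-backward steps, from $x$ to
$x-r$ and from $z$ to $z-s$. The two steps may use different step
sizes and different metrics.

\begin{lemma}
\label{l:1}
Let $A$ be monotone, and let $B$ and $V\in\BP_\alpha(\HH)$ satisfy
\eqref{e:coco}. Suppose that $u\in A(x-r)+Bx$ and $v\in A(z-s)+Bz$.
Then
\[
\scal{(x-r)-(z-s)}{u-v}\geq-\frac{1}{4\beta}\|r-s\|_{V^{-1}}^2.
\]
\end{lemma}

\begin{proof}
Set $w=Bx-Bz$. By the monotonicity of $A$, \eqref{e:coco}, and the
Cauchy--Schwarz inequality,
\begin{align*}
\scal{(x-r)-(z-s)}{u-v}
&\geq\scal{x-z}{w}-\scal{r-s}{w}\\
&\geq\beta\|w\|_V^2-\|r-s\|_{V^{-1}}\|w\|_V.
\end{align*}
It remains to note that $\beta t^2-ct\geq-c^2/(4\beta)$ for all real
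$c$ and $t$.
\end{proof}

For $s=0$, this is the computation behind the transportation formula
of Monteiro and Svaiter \cite[Lemma~2.8]{Sva}; see also
\cite{BuiC,Gis}. For two steps with the same metric and the same step
size $\gamma$, it amounts to the known averagedness constant
$2\beta/(4\beta-\gamma)$ of the forward-backward operator \cite{CY}.

\subsection{A second inequality}

\begin{lemma}
\label{l:2}
Let $U$ and $V$ in $\BP_\alpha(\HH)$ satisfy $V\succcurlyeq U$, and
let $x\in\HH$. Then
\[
\alpha\|U^{-1}x-V^{-1}x\|^2\leq\|x\|_{U^{-1}}^2-\|x\|_{V^{-1}}^2.
\]
\end{lemma}

\begin{proof}
The left-hand side is at most
\[
\|U^{-1}x-V^{-1}x\|_U^2
=\|x\|_{U^{-1}}^2-2\|x\|_{V^{-1}}^2+\|V^{-1}x\|_U^2,
\]
and $\|V^{-1}x\|_U^2\leq\|V^{-1}x\|_V^2=\|x\|_{V^{-1}}^2$.
\end{proof}

This is the classical fact that inversion reverses the order of
positive operators (see \cite[Lemma~2.1]{CV13}), with a remainder
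term kept.

\subsection{Proof of Theorem~\ref{t:1}}

\paragraph{Rescaling.}
Set $\tau_n=\prod_{k\geq n}(1+\eta_k)$, so that $\tau_n\downarrow1$
and
\[
V_{n+1}/\tau_{n+1}=(1+\eta_n)V_{n+1}/\tau_n\succcurlyeq V_n/\tau_n.
\]
Replacing $(V_n,\gamma_n)$ by $(V_n/\tau_n,\tau_n\gamma_n)$ does not
change \eqref{e:algo}. The new operators lie in
$\BP_{\alpha/\tau_0}(\HH)$ and, since $\tau_n\geq1$, they are still
uniformly bounded and still satisfy \eqref{e:coco}. Since
$\tau_n\to1$, the new step sizes satisfy (iii) once finitely many
iterations have been discarded. We may therefore assume that
$V_{n+1}\succcurlyeq V_n$ for every $n\in\NN$.

Let $\mu>0$ be an upper bound for $(\|V_n\|)_{n\in\NN}$, and write
$\scal{\cdot}{\cdot}_n$ and $\|\cdot\|_n$ for the scalar product and
the norm defined by $V_n^{-1}$. By Lemma~\ref{l:2},
$\|\cdot\|_{n+1}\leq\|\cdot\|_n$.

\paragraph{Step 1: Descent.}
Set
\[
r_n=x_n-J_{\gamma_nV_nA}(x_n-\gamma_nV_nBx_n)
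\quad\text{and}\quad u_n=(\gamma_nV_n)^{-1}r_n.
\]
The definition of the resolvent gives $u_n\in A(x_n-r_n)+Bx_n$.
Without errors, $x_{n+1}$ would be $x_n-\lambda_nr_n$. The deviations
$\varepsilon_n=\|x_{n+1}-(x_n-\lambda_nr_n)\|_n$ are summable since,
by \eqref{e:minty} and \eqref{e:equiv},
\begin{equation}
\label{e:err}
\varepsilon_n\leq\lambda_n\big(\|a_n\|_n+\gamma_n\|V_nb_n\|_n\big)
\leq\lambda_n\big(\|a_n\|/\sqrt{\alpha}
+\gamma_n\sqrt{\mu}\,\|b_n\|\big).
\end{equation}
Let $z\in Z$. Lemma~\ref{l:1}, with $(x,r,u)=(x_n,r_n,u_n)$, $s=v=0$,
and $V=V_n$, yields
$\scal{x_n-z}{r_n}_n\geq(1-\gamma_n/(4\beta))\|r_n\|_n^2$. Expanding
the square, we obtain
\begin{equation}
\label{e:descent}
\|x_n-\lambda_nr_n-z\|_n^2\leq\|x_n-z\|_n^2
-\lambda_n\Big(2-\lambda_n-\frac{\gamma_n}{2\beta}\Big)\|r_n\|_n^2,
\end{equation}
where $\inf_{n\in\NN}\lambda_n(2-\lambda_n-\gamma_n/(2\beta))>0$ by
(iii). Since $\|\cdot\|_{n+1}\leq\|\cdot\|_n$, it follows that
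\begin{equation}
\label{e:squeeze}
\|x_{n+1}-z\|_{n+1}-\varepsilon_n
\leq\|x_n-\lambda_nr_n-z\|_n\leq\|x_n-z\|_n.
\end{equation}
Thus $\|x_n-z\|_n+\sum_{k\geq n}\varepsilon_k$ is nonincreasing in
$n$, and therefore
\begin{equation}
\label{e:lim}
(\forall z\in Z)\quad(\|x_n-z\|_n)_{n\in\NN}\;\;\text{converges}.
\end{equation}
The three members of \eqref{e:squeeze} then have the same limit, and
\eqref{e:descent} forces $\|r_n\|_n\to0$. In view of \eqref{e:equiv}
and $\inf_{n\in\NN}\gamma_n>0$, the sequence $(x_n)_{n\in\NN}$ is
bounded, $r_n\to0$, and $u_n\to0$.

\paragraph{Step 2: Weak cluster points lie in $Z$.}
Suppose that $x_{k_n}\weakly z\in\HH$. Take one step from $z$ with
the parameters of iteration $0$, that is, set
\[
s=z-J_{\gamma_0V_0A}(z-\gamma_0V_0Bz)\quad\text{and}\quad
v=(\gamma_0V_0)^{-1}s\in A(z-s)+Bz.
\]
Lemma~\ref{l:1}, now with $V=V_0$, yields
\[
(\forall n\in\NN)\quad
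\scal{x_n-r_n-z+s}{u_n-v}\geq-\frac{1}{4\beta}\|r_n-s\|_0^2.
\]
Along $(k_n)_{n\in\NN}$, the first argument of the scalar product
converges weakly to $s$, and the second converges strongly to $-v$.
Hence $\|s\|_0^2/\gamma_0=\scal{s}{v}\leq\|s\|_0^2/(4\beta)$. Since
$\gamma_0<4\beta$, we get $s=0$, and so $0=v\in Az+Bz$.

\paragraph{Step 3: The weak cluster point is unique.}
Let $z$ and $z'$ be weak cluster points of $(x_n)_{n\in\NN}$, and set
$d=z-z'$. The sequence $(\|d\|_n^2)_{n\in\NN}$ is nonincreasing,
hence convergent. By Lemma~\ref{l:2}, $(V_n^{-1}d)_{n\in\NN}$ is
therefore a Cauchy sequence, say $V_n^{-1}d\to w$. By Step~2 and
\eqref{e:lim},
\[
\scal{2x_n-z-z'}{V_n^{-1}d}=\|x_n-z'\|_n^2-\|x_n-z\|_n^2
\]
has a limit. This limit equals $\scal{d}{w}$ along a subsequence
converging weakly to $z$, and $-\scal{d}{w}$ along one converging
weakly to $z'$. Thus $0=\scal{d}{w}=\lim\|d\|_n^2\geq\|d\|^2/\mu$,
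and $z=z'$. The bounded sequence $(x_n)_{n\in\NN}$ therefore
converges weakly, and its limit lies in $Z$ by Step~2. \qed

\subsection{Comparison with earlier proofs}

The two lemmas are elementary variants of known estimates, and the
squeeze in \eqref{e:squeeze} appears in the proofs of
\cite[Theorem~3.1]{Sva} and \cite[Theorem~5.1]{CV13}. The savings
come from rescaling at the outset and from using each lemma twice.

\begin{itemize}
\item
The proofs in \cite{CV14,CTZ,Gla} carry the factors $1+\eta_n$
through their estimates, and they rely on a lemma on recursions of
the form $\xi_{n+1}\leq(1+\eta_n)\xi_n+\varepsilon_n$. Products of
these factors already serve to normalize operators in the proof of
\cite[Lemma~2.3]{CV13}. Applying that device to the algorithm itself
leaves only monotone real sequences to consider.
\item
To identify cluster points, \cite{CV14} first shows that
$(Bx_n)_{n\in\NN}$ converges strongly, and then uses the maximal
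monotonicity of $B$ and the closedness of two graphs. For the same
purpose, \cite{Gla} and \cite{BuiC} quote a closedness lemma for a
pair of maximally monotone operators, and \cite{Sva} relies on the
maximality of $A+B$. In \cite{CTZ}, a comparison lemma leads to the
forward-backward operator of the limit metric, to which the
demiclosedness principle is applied. Step~2 borrows from the usual
proof of that principle the idea of evaluating an operator at the
cluster point, but it needs no estimate other than the one that gave
descent.
\item
To handle the metrics, \cite{CV14,CTZ,Gla} quote the order reversal
lemma, the pointwise convergence theorem for quasi-monotone operator
sequences, and the variable metric version of Opial's lemma
\cite[Lemmas~2.1 and~2.3, Theorem~3.3]{CV13}. Lemma~\ref{l:2}
replaces the first two. What remains of the third is the polarization
argument written out in Step~3.
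\end{itemize}

The comparison concerns weak convergence only. The papers cited also
contain other results, such as criteria for strong convergence, which
we do not address.

\section{Application to larger step sizes and relaxations}
\label{sec:4}

The proof does not use the upper bounds in (iii) separately, and this
gives the following extension.

\begin{proposition}
\label{p:1}
Theorem~\ref{t:1} remains true if {\rm(iii)} is replaced by
\begin{equation}
\label{e:wide}
\inf_{n\in\NN}\lambda_n>0,\quad\inf_{n\in\NN}\gamma_n>0,
\quad\text{and}\quad
\sup_{n\in\NN}\Big(\lambda_n+\frac{\gamma_n}{2\beta}\Big)<2.
\end{equation}
\end{proposition}

\begin{proof}
Condition \eqref{e:wide} implies that $\lambda_n<2$ and
$\gamma_n<4\beta$ for every $n\in\NN$. Since $\tau_n\downarrow1$, it
survives the rescaling once finitely many iterations have been
discarded. From then on, (iii) was used only through the boundedness
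of the parameters in \eqref{e:err}, the positive lower bound on the
coefficient in \eqref{e:descent}, and the inequalities
$\inf_{n\in\NN}\gamma_n>0$ and $\gamma_0<4\beta$. All of these follow
from \eqref{e:wide}.
\end{proof}

Such parameter ranges are known in several settings. Overrelaxation
with step sizes below $2\beta$ is treated in \cite{CY} for a fixed
metric and in \cite{CTZ,Gla} for variable metrics. Step sizes up to
$4\beta$ appear in \cite[Corollary~4.4]{BDP} for constant parameters,
and in \cite[Example~1]{Gla} for the error-free variable metric
iteration in finite dimension.

\end{document}
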